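# A SHORT PROOF OF FINITENESS FOR THE LEXICOGRAPHICAL "OUT-OF-KILTER" ALGORITHM FOR POTENTIAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

Pla's "out-of-kilter" algorithm for the minimum cost potential problem labels the nodes according to a fixed order of the arcs. A new proof is given that it terminates on every finite network with real data. A single monotonicity argument, covering changes of flow and of potential together, shows that the pattern of signs on the arcs never recurs. On a network with $m$ arcs there are therefore at most $15^m$ iterations.

## 1. Introduction

Fulkerson's "out-of-kilter" method [3] reaches an optimum flow through changes of flow (breakthroughs) and changes of potential (non-breakthroughs). In 1971, J.-M. Pla [5] gave the corresponding algorithm for tensions, with a labeling process governed by a fixed order of the arcs, and showed that it is finite even for irrational data. His proof has three parts. Consecutive non-breakthroughs are limited by the growth of the labeled set, consecutive breakthroughs by a lexicographical order on cycles, and alternations of the two by shortest paths in a family of auxiliary networks.

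The closest later results we know concern the maximum flow problem, in which only breakthroughs have to be counted. Tucker [7] proved finiteness for "consistent" labeling processes, and Megiddo and Galil [4] obtained a bound of order $\min(n!,3^m)$ for $n$ nodes and $m$ arcs. Priority rules for labeling are also used to secure termination in Rockafellar's book [6].

Our purpose is to replace the three parts of Pla's proof by one. It rests on two observations:

(i) Take a non-target arc that leads out of the nodes labeled so far. However the labeling process ends, the tension of this arc cannot rise and its modified cost cannot fall in the current iteration.

(ii) A sign which varies monotonically and returns to its initial value has never changed.

If a pattern of signs recurred, these observations would force all the labeling processes in between to be identical, which is absurd. No auxiliary network, shortest path or order on cycles is needed.

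The use of a fixed labeling rule is due to the authors just cited, and a bound exponential in $m$ and independent of the data is already in [4]. Assuming a repetition and asking which variables can have changed meanwhile is familiar from Bland's work on the simplex method [1]. What we believe to be new is the joint treatment of both kinds of iteration through (i). Sections 2 to 5 restate Pla's problem and algorithm. The facts we take from [5], namely the meaning of the stops and the Lemma of Section 6, are proved again.

## 2. Definitions and notations

Let $G=(X,U)$ be a finite directed graph without loops, with $m$ arcs. A *potential* is a function $\pi:X\to\mathbb R$. Its *tension* $\theta$ takes the value $\pi_y-\pi_x$ on an arc from $x$ to $y$. A *flow* is a function $\varphi:U\to\mathbb R$ conserved at every node. Collecting the terms in each $\pi_x$ gives

$$\sum_{u\in U}\varphi_u\theta_u=0 \tag{1}$$

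for every flow and every tension.

An arc $u$ from $x$ to $y$ gives two *darts*: $u^+$, with tail $x$ and head $y$, and $u^-$, with tail $y$ and head $x$. The dart opposite to $e$ is written $e^*$. A dart *leaves* a set of nodes if the set contains its tail but not its head. The infimum of the empty set is $+\infty$.

## 3. Statement of the problem

Each arc $u$ has a cost $c_u\in\mathbb R$ and bounds $t_u\le T_u$, where $t_u\in\mathbb R\cup\{-\infty\}$ and $T_u\in\mathbb R\cup\{+\infty\}$. A tension is *feasible* if $t_u\le\theta_u\le T_u$ for all $u$. We seek a feasible tension minimizing $\sum_u c_u\theta_u$.

## 4. Characterization of the optimal solutions

Given a flow $\varphi$, put $\bar c=c+\varphi$. By (1), every tension has the same cost under $\bar c$ as under $c$.

The dart $u^+$ inherits the values $\theta,\bar c,t,T$ of $u$, and opposite darts are related by

$$\theta_{e^*}=-\theta_e,\qquad \bar c_{e^*}=-\bar c_e,\qquad t_{e^*}=-T_e,\qquad T_{e^*}=-t_e .$$

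Define

$$a_e=\begin{cases}t_e&\text{if }\bar c_e\ge0,\\ T_e&\text{if }\bar c_e<0.\end{cases}$$

The dart $e$ is *labeling* if $\theta_e\le a_e$, and *short* if $\theta_e<a_e$. Since $a_e\le-a_{e^*}$, the opposite of a short dart is not labeling.

An arc is *in-kilter* if neither of its darts is short, and *out-of-kilter* otherwise. Thus $u$ is in-kilter exactly when $t_u\le\theta_u\le T_u$, with $\theta_u=t_u$ if $\bar c_u>0$ and $\theta_u=T_u$ if $\bar c_u<0$. If all arcs are in-kilter, $\theta$ minimizes each term $\bar c_u\theta_u$ within its bounds, and so is optimal.

## 5. Statement of the algorithm

(A). *Initialization.* Choose any potential, any flow, and any total order on $U$.

(B). *Choice of the target.* If no dart is short, STOP: the tension is optimal. Otherwise the *target* $g$ is the short dart of the smallest out-of-kilter arc. Let $p$ be its tail and $q$ its head.

(C). *Labeling process.* Label $q$, put $z=q$, and repeat the following *move*.

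a. If some labeling dart goes from $z$ to an unlabeled node, take the one whose arc is smallest, label its head through this dart, and make that head the new $z$. If now $z=p$, go to (E).

b. If there is no such dart and $z\ne q$, replace $z$ by the node from which it was labeled.

c. If there is no such dart and $z=q$, go to (D).

(D). *Non-breakthrough.* Let $M$ be the set of labeled nodes. For each dart $e$ leaving $M$, put $b_e=T_e$ if $\theta_e>T_e$, and $b_e=t_e$ otherwise. Let

$$\delta=\inf\{\theta_e-b_e : e\text{ leaves }M\}.$$

If $\delta=+\infty$, STOP. Otherwise add $\delta$ to the potential on $M$, erase the labels and go to (B). This lowers $\theta_e$ by $\delta$ on the darts leaving $M$ and raises it by $\delta$ on their opposites.

(E). *Breakthrough.* Let $\mu$ be the cycle formed by $g$ and the path of darts from $q$ to $p$ recorded by the labels. Let

$$F=\{e\in\mu : t_e\ne T_e,\ \bar c_e<0,\ \theta_e\ge t_e\},\qquad \epsilon=\inf\{-\bar c_e : e\in F\}.$$

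If $\epsilon=+\infty$, STOP. Otherwise send a flow $\epsilon$ around $\mu$, erase the labels and go to (B). This raises $\bar c_e$ by $\epsilon$ on the darts of $\mu$ and lowers it by $\epsilon$ on their opposites.

This is exactly the algorithm of [5]. Writing out the definitions for $u^+$ and $u^-$ separately gives the labeling rules (12) and the formulas (13)–(16) of that paper. The states $\alpha_1,\beta_1,\gamma_1$ of [5] are those in which $u^+$ is short, and $\alpha_2,\beta_2,\gamma_2$ are those in which $u^-$ is short.

An *iteration* is one pass beginning at (B). Its labeling process is finite, since each node is labeled at most once and abandoned at most once. In (E), all darts of $\mu$ are labeling. In (D), no dart leaving $M$ is labeling, and hence

$$a_e\le b_e<\theta_e\qquad(e\text{ leaves }M). \tag{2}$$

Indeed, this is clear if $\theta_e>T_e$, and otherwise $a_e<\theta_e\le T_e$ forces $a_e=t_e=b_e$.

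## 6. Proof of the validity of the algorithm

The two propositions below interpret the stops in (D) and (E). They play no part in the proof of finiteness.

**Proposition 1**

*If the algorithm stops in* (D), *there is no optimal tension.*

*Proof.* Every dart $e$ leaving $M$ has $b_e=-\infty$. Hence $t_e=-\infty$ and $\theta_e\le T_e$, and (2) gives $a_e=-\infty$, so that $\bar c_e\ge0$. One of these darts is $g^*$, whence $\theta_g\ge t_g$. As $g$ is short, we must have $\bar c_g<0$, that is, $\bar c_{g^*}>0$. Adding 1 on $M$ to the potential of any feasible tension therefore preserves feasibility and strictly lowers the cost. ∎

**Proposition 2**

*If the algorithm stops in* (E), *there is no feasible tension.*

*Proof.* Here $F$ is empty, so each $e\in\mu$ has $a_e=t_e$ or $\theta_e<t_e$. Since the darts of $\mu$ are labeling and $g$ is short, $\theta_e\le t_e$ throughout $\mu$, strictly for $g$. Thus $\sum_\mu t_e>\sum_\mu\theta_e=0$. A feasible tension, having sum zero around $\mu$, would give $\sum_\mu t_e\le0$. ∎

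We turn to finiteness.

**Lemma**

*A dart which is not short never becomes short.*

*Proof.* A non-breakthrough leaves $a_e$ unchanged and lowers $\theta_e$ only if $e$ leaves $M$. In that case $\theta_e-\delta\ge b_e\ge a_e$ by (2).

A breakthrough leaves $\theta_e$ unchanged. It can make $e$ short only if $t_e\le\theta_e<T_e$ and $\bar c_e$ becomes negative. Then $f=e^*$ lies on $\mu$ and satisfies $t_f<\theta_f\le T_f$. As $f$ is labeling, $\bar c_f<0$, so $f\in F$. Hence $\epsilon\le-\bar c_f=\bar c_e$, and $\bar c_e$ does not become negative after all. ∎

The *pattern* is the list, over all darts $e$, of the signs ($-$, $0$ or $+$) of

$$\theta_e-t_e,\qquad \theta_e-T_e,\qquad \bar c_e .$$

These three signs determine whether $e$ is labeling and whether it is short. For each arc there are at most five positions of $\theta_u$ relative to $t_u\le T_u$, and three signs of $\bar c_u$. So there are at most $15^m$ patterns.

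**Theorem**

*For any network as in Sections 2 and 3, and any choices in* (A), *no two iterations begin with the same pattern. The algorithm therefore terminates after at most $15^m$ iterations.*

*Proof.* Suppose that iterations $i<j$ begin with the same pattern, and call iterations $i,\dots,j-1$ the *period*. A dart is *steady* if its three signs are the same at the beginning of each of the iterations $i,\dots,j$. Since every sign returns to its initial value,

$$\text{if }\theta_e\text{ and }\bar c_e\text{ are each monotone over the period, then }e\text{ is steady.} \tag{3}$$

The set of short darts is the same at $i$ and at $j$, and by the Lemma it never grows. So it is constant, and all iterations of the period have the same target $g$. In particular, $g^*$ is labeling in none of them.

We claim that their labeling processes are identical, move for move. All begin by labeling $q$. Suppose they agree up to a point at which they have not yet ended, and let $L$ be the set of nodes labeled so far. Consider a dart $e\neq g^*$ leaving $L$, and any iteration of the period.

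(i) If it is a non-breakthrough, the tail of $e$ lies in $L\subseteq M$. So $\theta_e$ does not rise, and $\bar c_e$ is unchanged.

(ii) If it is a breakthrough, every dart of $\mu$ other than $g$ has its tail labeled before its head. Since $e^*\ne g$ enters $L$, it is not on $\mu$. So $\bar c_e$ does not fall, and $\theta_e$ is unchanged.

By (3), $e$ is steady. The labeling darts leaving $L$ are therefore the same in all the processes, and so is the next move. The claim follows by induction.

Consequently, either every iteration of the period raises the potential on one and the same set $M$, or every one sends flow around one and the same cycle $\mu$. All the $\theta_e$ and $\bar c_e$ are then monotone, and by (3) every dart is steady. But in iteration $i$, a dart attaining $\delta$ has its tension brought from above $b_e$ down to $b_e\in\{t_e,T_e\}$, or a dart attaining $\epsilon$ has $\bar c_e$ brought from a negative value up to $0$. That dart is not steady, a contradiction. ∎

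## 7. The role of the lexicographical labeling

The proof does not use the depth-first character of (C). Consider any finite process which starts from $q$, labels nodes one at a time through labeling darts leaving the labeled set, and ends when $p$ is labeled or no such dart remains. The Theorem and its proof hold unchanged, provided that each move is determined by the target, the earlier moves of the same process, and the set of labeling darts leaving the nodes already labeled. Breadth-first labeling with a fixed order of the arcs is one example.

The bound $15^m$ does not depend on the numerical data, but we make no claim that it is sharp. For maximum flows, consistent labeling can require exponentially many breakthroughs [4], while an unrestricted choice of paths need not terminate at all [2, p. 21].
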